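# MINIMAX REGRET OF SWITCHING PORTFOLIOS IN TERMS OF REALIZED VARIANCE, FOR MARKETS WITH BOUNDED MOVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential long-only investment in $m$ stocks against the best piecewise constant rebalanced portfolio with $k$ transitions. The classical regret bound grows with the number $n$ of trading periods, so it diverges when a fixed price history is sampled more and more finely. For markets in which every price relative is within 50% of the period's average, we determine the minimax regret in terms of the realized variance $V$, up to absolute constants, for all $m$, $k$ and $V$. With $v=V/(k+1)$, the regret per segment is of order $\sqrt v$ for $v\le1$, $v^{1/3}$ for $1\le v\le m^3$, and $m\ln(ev/m^3)$ beyond. We also find the exact leading term when $v/m^3\to\infty$, and when $v\to0$ with $k\to\infty$. One algorithm that knows none of $k$, $V$ and $n$ attains the minimax order, up to an additive constant, against all partitions at once. In contrast, for fixed $k\geq 1$, every mixture of price-independent trading schedules, including the algorithm of Kozat and Singer, has regret at least $(1-o(1))k\ln n$ on some markets whose variance tends to zero.

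***Index Terms***— Universal portfolios, switching, minimax regret, quadratic variation

## 1. INTRODUCTION

A market with $m\ge2$ stocks is a sequence of price relative vectors $x[1],\dots,x[n]\in\mathbb R_+^m$. A portfolio is a point of the probability simplex $\Delta\subset\mathbb R^m$. A sequential algorithm chooses $\hat b[t]\in\Delta$ from $x[1],\dots,x[t-1]$ and ends with wealth $\prod_t\hat b^T[t]x[t]$.

Its competitor sees the whole sequence in advance. It picks times $1=t_0<t_1<\dots<t_k<t_{k+1}=n+1$, which define $K=k+1$ segments $I_i=\{t_{i-1},\dots,t_i-1\}$, and it rebalances to a portfolio $b_i$ throughout $I_i$. The regret is

$$R=\sum_{i=1}^{K}\sum_{t\in I_i}\ln\frac{b_i^Tx[t]}{\hat b^T[t]x[t]}.$$

Kozat and Singer [1] combined the universal portfolio [2] with the transition diagram of Willems [3]. Their bound is essentially

$$\frac{K(m-1)}2\ln n+k\ln n, \tag{1}$$

the sum of a parameter cost and a transition cost. For fixed $k$ this is optimal on horse races, where all stocks but one become worthless in every period [4].

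Stock prices behave differently, and $n$ mostly reflects how often they are observed. Moving from daily to minute-by-minute trading increases (1) even though the price history is the same. The competitor does gain something, since it can place its transitions ever closer to the peaks and troughs. We ask what switching costs when the number of periods is unrestricted.

Let $\bar x[t]$ be the average of the entries of $x[t]$, and let $\mathbf 1$ be the all-ones vector. Define

$$r[t]=\frac{x[t]}{\bar x[t]}-\mathbf 1,\qquad Q_i=\sum_{t\in I_i}r[t]r^T[t],\qquad V_i=\operatorname{tr}Q_i,\qquad V=\sum_{i}V_i,\qquad v=\frac VK .$$

Thus $Q_i$ is the realized covariance in segment $i$, relative to the equally weighted index. The *variance* of a set of periods is the sum of $\|r[t]\|^2$ over it. We assume bounded moves:

$$|r_j[t]|\le\tfrac12\quad\text{for all }j,t. \tag{2}$$

Section 2 shows that some such assumption is necessary. Under (2), we find the minimax regret as a function of $m$, $k$ and $V$. For large $v$, both terms of (1) survive with the same coefficients and with $v$ in place of $n$. For $v\le m^3$, the order of the regret depends on neither $n$ nor $m$.

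The closest earlier work treats $k=0$. Hazan and Kale [5], also motivated by trading frequency, proved for bounded moves a regret of order $m$ times the logarithm of a centered realized variance. For diffusion models see [6, 7]. With transitions, the bounds of [1, 8, 9] and the recent $O(Km\ln(mn))$ bound of [10] all grow with $n$. Gradient descent [11] does give a bound free of $n$, of order $\sqrt{KV}$, but we show that this order is optimal only for bounded $v$.

We use several known ideas. Bounds that add up the square roots of the segment lengths appear in [12, 13], and Lemma 1 adapts the recursive mixing of [13] to variance. Data-dependent restart times are used in [14]. Lemma 2 combines exponential weights with a constrained mean [15], the quadratic surrogate of [16], and a shift argument of the kind used in [17]. The lower bounds start from Shtarkov's principle [18, 7], and use a packing in the spirit of [4] and the renewal structure of random walk extrema [19].

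Section 2 states the results. Section 3 constructs the algorithm and gives the proofs.

## 2. UPPER AND LOWER BOUNDS

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Define the increasing concave function

$$\rho_m(v)=\min\Big\{\sqrt v,\ m\ln\Big(1+\frac{v^{1/3}}m\Big)\Big\}\ \asymp\ \begin{cases}\sqrt v,& v\le1,\\ v^{1/3},&1\le v\le m^3,\\ m\ln(ev/m^3),&v\ge m^3.\end{cases}$$

For a positive semidefinite $m\times m$ matrix $Q$, let

$$\psi(Q)=\begin{cases}\sqrt{\operatorname{tr}Q},&\operatorname{tr}Q\le1,\\ \min_{\lambda\in\{1,2,\dots\}}\big\{\lambda+\ln\det(I+Q/\lambda^2)\big\},&\operatorname{tr}Q>1.\end{cases}$$

Since $\ln\det(I+Q/\lambda^2)\le m\ln(1+\operatorname{tr}Q/(m\lambda^2))$, the choice $\lambda=\min\{m,\lceil(\operatorname{tr}Q)^{1/3}\rceil\}$ gives $\psi(Q)\le C\rho_m(\operatorname{tr}Q)$.

**Theorem 1:** *There is a sequential algorithm, depending only on $m$, with the following property. For every $n$, every market satisfying (2), and every piecewise constant rebalanced portfolio with any number $k$ of transitions,*

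$$R\le C\Big(1+\sum_{i=1}^K\psi(Q_i)\Big), \tag{3}$$

$$R\le\frac{K(m-1)}2\ln\Big(1+\frac v{m^3}\Big)+k\ln(1+v)+2\ln\ln(3+v)+CKm, \tag{4}$$

$$R\le\sqrt{2KV}+2V+2\ln(K+1)+3. \tag{5}$$

By concavity, (3) gives $R\le C(1+\sum_i\rho_m(V_i))\le C(1+K\rho_m(v))$. It is sharper when the segments are uneven or their covariances have low rank.

For $0<\sigma\le1/2$, let $R^*_\sigma(m,k,V)$ be the minimax regret against at most $k$ transitions, over all markets of any length with $|r_j[t]|\le\sigma$ and total variance at most $V$. Here the algorithm may know $k$, $V$ and $\sigma$.

**Theorem 2:** *For all $m\ge2$, $k\ge0$, $V>0$ and $0<\sigma\le1/2$, the value $R^*=R^*_\sigma(m,k,V)$ satisfies*

$$cK\rho_m(v)\le R^*\le CK\rho_m(v), \tag{6}$$

$$\Big|R^*-\frac{K(m-1)}2\ln\frac v{m^3}-k\ln v\Big|\le CKm\qquad\text{if }v\ge m^3, \tag{7}$$

$$(1-CK^{-1/3})\sqrt{2KV}-V\le R^*\le\sqrt{2KV}+V. \tag{8}$$

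*Moreover, for any positive budgets $V_1,\dots,V_K$ there is a partition for which every algorithm, even one told the partition and the budgets, has regret at least $c\sum_i\rho_m(V_i)$ on some market with $|r_j[t]|\le\sigma$ and segment variances at most $V_i$.*

Equation (7) gives the exact leading term as $v/m^3\to\infty$. Equation (8) gives $R^*\sim\sqrt{2kV}$ as $k\to\infty$ and $v\to0$, for any number of stocks. The lower bounds hold for arbitrarily small moves. The last statement shows that advance notice of the transitions would improve the guarantee $\sum_i\rho_m(V_i)$ by at most a constant factor.

No choice of weights in the construction of [1] can give Theorem 1. Call an algorithm *price-blind* if its wealth after $n$ periods is

$$\sum_{j_1,\dots,j_n}q(j_1,\dots,j_n)\prod_{t=1}^nx_{j_t}[t]$$

for a probability distribution $q$ that does not depend on the prices. Expanding the products shows that every fixed mixture of piecewise constant rebalanced portfolios is price-blind. This includes the algorithms of [2, 8], the algorithm of [1] built on [2] with any path weights, and Algorithm 1 of [10].

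**Theorem 3:** *Fix $m\ge2$ and $k\ge1$. For all large $n$, every price-blind algorithm has regret at least $k\ln n-C_k\ln\ln n$ against $k$ transitions on some market with $|r_j[t]|\le1/\ln n$ and $V\le8k/\ln n$. The constant $C_k$ depends only on $k$.*

On these markets the regret in (3) stays bounded as $n\to\infty$.

Assumption (2) cannot simply be dropped. Take $m=2$, $n\ge4$ and $\epsilon=n^{-1/2}$. In each period let $x[t]=(0,1)$ with probability $\epsilon$, and $x[t]=(1/(1-\epsilon),1)$ otherwise. After the first zero let $x[t]=(1,1)$. Then $V\le3$, and every algorithm has expected wealth 1. A competitor that leaves the first stock just before its collapse has expected wealth at least $n\epsilon$. So one transition costs at least $\frac12\ln n$ on some realization.

## 3. PROOFS AND IMPLEMENTATION

Rescaling $x[t]$ does not change the regret, so we take $x[t]=\mathbf 1+r[t]$. A *fund* is a sequential algorithm that can be started in any period.

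Since $y-y^2\le\ln(1+y)\le y$ for $y\ge-1/2$, all $b,p\in\Delta$ satisfy

$$\ln\frac{b^Tx[t]}{p^Tx[t]}\le(b-p)^Tr[t]+\|r[t]\|^2. \tag{9}$$

By (2), the left side is also at most $\ln3$.

We use the standard bound for projected gradient steps [11]. Let $Y$ be a compact convex set of diameter $D$, and let $y[t+1]$ be the projection of $y[t]+\eta a[t]$ onto $Y$. Then for every interval $I$ and every $y\in Y$,

$$\sum_{t\in I}(y-y[t])^Ta[t]\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t\in I}\|a[t]\|^2. \tag{10}$$

The *gradient fund* with rate $\eta$ takes $Y=\Delta$ and $a[t]=r[t]$, starting from $\mathbf 1/m$. As $D^2=2$, its regret is at most

$$K/\eta+\eta V/2+V. \tag{11}$$

The algorithm needs two more kinds of fund. The first carries the capital through a stretch that contains transitions.

**Lemma 1:** *There is a fund, called the bridge, with the following property under (2). Suppose it runs on an interval whose variance, excluding the last period, is less than 1. Then its regret against any piecewise constant rebalanced portfolio whose pieces have variances $U_i$ is at most $5+8\sum_i\min\{1,\sqrt{U_i}\}$.*

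*Proof:* Number the periods from 1. For $h=0,1,\dots$, let $q_h[t]=\mathbf 1/m$ for $t\le h$, and let $q_h$ be a gradient fund with rate $2^h$ from period $h+1$ on. Set $p_h[t]=\mathbf 1/m$ for $h\ge t$. For $h<t$ set

$$p_h[t]=w_h[t]q_h[t]+(1-w_h[t])p_{h+1}[t].$$

This identity then holds for all $h$. The weight $w_h$ starts at $1/2$ and takes projected gradient steps on $[0,1]$ with rate $2^h$ and gains

$$a_h[t]=(q_h[t]-p_{h+1}[t])^Tr[t],\qquad a_h[t]^2\le2\|r[t]\|^2 .$$

The bridge holds $p_0[t]$.

Discard the last period, at a cost of $\ln3$, so that $\sum_iU_i<1$. Define $h_i\ge0$ by $2^{-h_i-1}<\sqrt{U_i}\le2^{-h_i}$. Pieces with $U_i=0$ contribute nothing and are given $h_i=\infty$. In each period of any other piece,

$$(b_i-p_0)^Tr=(b_i-q_{h_i})^Tr+(1-w_{h_i})a_{h_i}+\sum_{h<h_i}(0-w_h)a_h .$$

In a period $t\le h_i$, the first term is at most $\sqrt{2U_i}\le\sqrt2\,2^{-t}$. Over all pieces these periods contribute at most $\sqrt2$. By (10), the rest of the first term and the whole second term sum over piece $i$ to at most

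$$\big(2^{-h_i}+2^{h_i-1}U_i\big)+\big(2^{-h_i-1}+2^{h_i}U_i\big)\le4.5\sqrt{U_i}.$$

For the third term, fix $h$. The pieces with $h_i>h$ form at most $1+\#\{i:h_i\le h\}$ intervals. By (10), level $h$ contributes at most

$$2^{-h-1}\big(1+\#\{i:h_i\le h\}\big)+2^h\sum_{i:\,h_i>h}U_i .$$

The sum over $h$ is at most $1+3\sum_i\sqrt{U_i}$. Finally, (9) adds less than 1, and $\ln3+\sqrt2+2<5$. ■

The second kind of fund is used between transitions.

**Lemma 2:** *There are a flat fund and, for each $\lambda>0$, a Laplace fund with the following property under (2). Over any interval on which they run, with realized covariance $Q$, their regrets against every fixed $b\in\Delta$ are at most, respectively,*

$$\frac{m-1}2\ln\Big(1+\frac{\operatorname{tr}Q}{m^3}\Big)+3m\qquad\text{and}\qquad C\big(\lambda+\ln\det(I+Q/\lambda^2)\big).$$

*Proof:* We use three standard facts [20, Ch. 2]. An integrable log-concave function with positive integral decays exponentially. Affine images of log-concave random vectors are log-concave. A centered log-concave real variable $Y$ has $EY^4\le C_0(EY^2)^2$ for an absolute constant $C_0\geq1$.

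*A moment inequality.* We first find an absolute $\gamma\in(0,3/8]$ such that every centered log-concave $Z$ satisfies

$$E\exp\big(\gamma(Z-Z^2/6)\big)\le1. \tag{12}$$

Put $Y=Z\sqrt{\gamma/6}$, $\epsilon=\sqrt{6\gamma}$ and $\mu=\min\{1,EY^2\}$. The exponent is then $\epsilon Y-Y^2$. For $\epsilon\le1$,

$$e^{\epsilon y-y^2}\le e^{-y^2}\Big(1+\epsilon y+\tfrac12\epsilon^2y^2e^{|y|}\Big)\le e^{-y^2}+\epsilon ye^{-y^2}+\epsilon^2\min\{1,y^2\}.$$

We have $E[Ye^{-Y^2}]\le1$, and also $E[Ye^{-Y^2}]=E[Y(e^{-Y^2}-1)]\le EY^2$. Hence the left side of (12) is at most $Ee^{-Y^2}+2\epsilon\mu$.

The Paley–Zygmund inequality gives $P(Y^2\ge EY^2/2)\ge1/(4C_0)$, so $Ee^{-Y^2}\le1-\mu/(12C_0)$. The choice $\epsilon=1/(24C_0)$ proves (12).

*The construction.* Each fund is given by a prior density $\pi$ and a function $\phi$.

- For the flat fund, $\pi$ is uniform on $\Delta'=\{u:\sum_ju_j=1,\ u_j\ge-1/(4m)\}$ and $\phi(z)=1+z$. On $\Delta'$ we have $\|u\|_1\le3/2$, so $1+u^Tr[t]\ge1/4$.
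- For the Laplace fund, $\pi(u)=(\lambda/2)^me^{-\lambda\|u\|_1}$ on $\mathbb R^m$ and $\phi(z)=\exp(\gamma(z-z^2/6))$.

Both priors extend beyond $\Delta$, so we tilt the posterior to keep its mean in $\Delta$. Writing $p[t]$ for the fund's portfolio, define

$$z_t(u)=\frac{(u-p[t])^Tr[t]}{1+p^T[t]r[t]},\qquad f_t(u)=\pi(u)\prod_{s\le t}\phi(z_s(u)),$$

$$F_t(\theta)=\max_j\theta_j+\ln\int f_t(u)e^{-\theta^Tu}\,du .$$

Let $\theta_t$ minimize $F_t$, and let $p[t+1]$ be the mean of the density proportional to $f_t(u)e^{-\theta_t^Tu}$.

To see that a minimizer exists, note that $F_t$ is convex, lower semicontinuous and finite at 0. Also $\max_j\theta_j\ge\theta^T\mathbf 1/m$, and $f_t$ is bounded away from zero near $\mathbf 1/m$. So $F_t(\theta)\to\infty$ as $\|\theta\|\to\infty$. For the flat fund this holds modulo multiples of $\mathbf 1$, which do not change $F_t$.

The tilted density is log-concave and hence decays exponentially. The logarithmic term of $F_t$ is therefore differentiable at $\theta_t$, with gradient $-p[t+1]$. By optimality, $p[t+1]$ is a subgradient of $\max_j\theta_j$, so $p[t+1]\in\Delta$.

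Under the tilted density, $z_{t+1}(u)$ is centered and log-concave. Thus $E\phi(z_{t+1})\le1$ for both funds, and $F_{t+1}(\theta_{t+1})\le F_{t+1}(\theta_t)\le F_t(\theta_t)$. After $T$ periods, $F_T(\theta_T)\le F_0(0)=0$. Since $\theta_T^Tb\le\max_j(\theta_T)_j$ for $b\in\Delta$, we obtain

$$\int f_T(b+w)\,e^{-\theta_T^Tw}\,dw\le1. \tag{13}$$

The regret against $b$ is $R_b=\sum_t\ln(1+z_t(b))$.

*The flat fund.* Let $\delta=\frac14(1+\operatorname{tr}Q/m^3)^{-1/2}$, and restrict (13) to $w\in\delta(\Delta-\mathbf 1/m)$. The points $b+w$ form a subset of $\Delta'$ of prior mass $(4\delta/5)^{m-1}$. A uniform $w$ has mean zero and covariance at most $\delta^2I/m^2$. The second derivative of $\ln(1+y)$ is at least $-16$ for $y\ge-3/4$. Jensen's inequality and Taylor's formula therefore give

$$(m-1)\ln\frac{4\delta}5+R_b-\frac{8\delta^2\operatorname{tr}Q}{m^2}\le0 .$$

Since $8\delta^2\operatorname{tr}Q/m^2\le m/2$ and $\ln5+1/2<3$, the first bound follows.

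*The Laplace fund.* We have $1+z_t(b)\in[1/3,3]$, and on this range $\ln(1+z)\le z-z^2/6$. Expand the quadratic exponent around $b$. Using $1+p^T[t]r[t]\ge1/2$ and $\gamma\le3/8$, we get

$$\prod_t\phi(z_t(b+w))\ge\exp\big(\gamma R_b+g^Tw-w^TQw/4\big)$$

for a vector $g$ that does not depend on $w$. Also $\pi(b+w)\ge e^{-\lambda}\pi(w)$, because $\|b\|_1=1$. As $\pi$ is symmetric and $\cosh\ge1$, the linear terms in (13) can be dropped:

$$e^{\gamma R_b-\lambda}\,E_{w\sim\pi}\,e^{-w^TQw/4}\le1 .$$

The law $\pi$ is a mixture of centered Gaussians whose covariance $H$ is diagonal, with independent exponential entries of mean $2/\lambda^2$. The function $\det(\cdot)^{-1/2}$ is convex on positive definite matrices, so

$$Ee^{-w^TQw/4}=E\det\big(I+\tfrac12Q^{1/2}HQ^{1/2}\big)^{-1/2}\ge\det(I+Q/\lambda^2)^{-1/2}.$$

The second bound follows. ■

**Proof of Theorem 1:** Cut time into *blocks*. A block ends with the first period at which the variance accumulated in it reaches 1. The end of a block is observed when it happens, and at most $V+1$ blocks have begun by time $n$.

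A *plan* groups the blocks into consecutive *runs* and names a fund from Lemma 2 for each run. In the first block of a run, its *head*, the plan uses a new bridge. In the remaining blocks, the *tail*, it uses a new copy of the named fund. Every plan is a sequential algorithm.

If the capital is spread over plans by a probability law, the resulting wealth is the expected wealth of a random plan. Its regret exceeds that of any given plan by at most $\ln(1/P)$, where $P$ is the probability of agreeing with that plan up to time $n$.

Fix the competitor, and start a run at every block that contains one of $t_0,\dots,t_k$. Let $N\le K$ be the number of runs. Associate with each run the last segment that begins in its head. This segment contains the tail, and different runs get different segments.

A segment meets at most two heads, and every head except possibly the last has variance at least 1. Hence

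$$N\le1+2\sum_i\min\{1,V_i\}. \tag{14}$$

By Lemma 1, the total regret in the heads is at most

$$5N+16\sum_i\min\{1,\sqrt{V_i}\}\le5+26\sum_i\min\{1,\sqrt{V_i}\}. \tag{15}$$

We divide the capital into three equal parts, one for each bound. This costs $\ln3$.

*First part.* Draw the run lengths independently, with probability $1/(\ell(\ell+1))$ for $\ell$ blocks. Independently, give each run the Laplace fund with parameter $\lambda\in\{1,2,\dots\}$ with probability $2^{-\lambda}$.

For the run associated with segment $i$, choose $\lambda$ to minimize $\lambda+\ln\det(I+Q_i/\lambda^2)$. The minimum is at most $2+\psi(Q_i)$. The covariance of the tail is at most $Q_i$, so by Lemma 2 the regret in the tail is at most $C(1+\psi(Q_i))$. The run has $\ell\le V_i+2$ blocks up to time $n$, and

$$\ln(1+V_i)\le2\ln\lambda+\ln\det(I+Q_i/\lambda^2).$$

So the run's share of $\ln(1/P)$ is also at most $C(1+\psi(Q_i))$. Sum over the runs and use (14), (15) and $\min\{1,\sqrt{V_i}\}\le\psi(Q_i)$. This proves (3).

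*Second part.* Use the flat fund in every run. Draw $a\in\{1,2,\dots\}$ with probability $1/(a(a+1))$. Then let each block after the first start a new run independently with probability $\alpha=2^{-a}$. For $a=\lceil\log_2(2+v)\rceil$,

$$\ln\frac1P\le\ln(a(a+1))+k\ln\frac1\alpha+2\alpha V\le2\ln\ln(3+v)+k\ln(1+v)+CK .$$

By Lemma 2 and concavity, the tails contribute at most $\frac{K(m-1)}2\ln(1+v/m^3)+3Km$. By (15), the heads contribute at most $CK$. This proves (4).

*Third part.* Give weight $1/(\eta(\eta+1))$ to the gradient fund with rate $\eta\in\{1,2,\dots\}$. Apply (11) with $\eta=\min\{K,\lceil\sqrt{2K/V}\rceil\}$, taking $\eta=K$ if $V=0$. This proves (5).

To write the algorithm explicitly, let $S$ be a random plan or gradient fund drawn from the three parts, with portfolio $b_S[t]$ and wealth $W_S[t]$. Then

$$\hat b[t]=\frac{E\big[W_S[t-1]\,b_S[t]\big]}{E\,W_S[t-1]} .$$

For a fixed $\alpha$, the second part keeps one account per block. When a block ends, a fraction $\alpha$ of every account moves to a new account, which runs a bridge and then a flat fund. This is a transition diagram with at most $V+1$ states in place of $n$. ■

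**Proof of Theorem 2:** *Upper bounds.* Taking $\eta=\sqrt{2K/V}$ in (11) gives the upper bound in (8), and hence that in (6) for $v\le1$. For $v>1$, the upper bound in (6) follows from (3). For (7), use the second part above with $a$ fixed from the known budget, which removes the $\ln\ln$ term.

*A lower bound principle.* Take a random market with finitely many realizations, all admissible, in which the $r[t]$ are independent with mean zero. Every algorithm has expected wealth 1. If $W^*$ is the wealth of the best competitor, every algorithm therefore has regret at least $\ln EW^*$ on some realization. Also $\ln EW^*\ge E\ln W^*$.

*The lower bound in (8).* Let $r[t]=s\xi_t(e_1-e_2)$, where the $\xi_t$ are independent fair signs, the $e_j$ are unit vectors, and $s=\sqrt{V/(2n)}$. The total variance is $V$. A competitor that holds $b[t]$ in period $t$ has log wealth at least its *linear gain* $\sum_tb^T[t]r[t]$ minus $V$.

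As $R^*\ge0$, we may assume that $K$ is large. Put $J=K-2$ and $\epsilon=J^{-1/3}$, and let $L$ be a large integer. Split the walk $\sum_t\xi_t$ into phases. An odd phase ends when the walk is $L$ below its maximum within the phase. An even phase ends when the walk is $L$ above its minimum within the phase. Let $T_j$ be the duration of phase $j$, and let $M_j$ be the distance from its starting value to its extremum.

The pairs $(T_j,M_j)$ are independent and identically distributed. By gambler's ruin, $P(M_j\ge a)=(L/(L+1))^a$, so $M_j$ has mean $L$ and variance $L(L+1)$. Every stretch of $4L^2$ steps ends the phase with probability at least $c$, so $ET_j^2\le CL^4$. Wald's identity gives $ET_j=E(M_j-L)^2=L(L+1)$.

Take $n=\lceil(1+\epsilon)JL(L+1)\rceil$. By Chebyshev's inequality, with probability at least $1-C/(\epsilon^2J)=1-C\epsilon$, the first $J$ phases end by time $n$ and $\sum_{j\le J}M_j\ge(1-\epsilon)JL$.

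On this event the competitor starts in stock 1, changes between stocks 1 and 2 at each of the $J$ extrema, and holds $\mathbf 1/m$ after phase $J$. It uses at most $K$ segments, and its linear gain is $s\sum_{j\le J}(M_j+L)$. Off this event it holds $\mathbf 1/m$ throughout. Thus

$$E\ln W^*\ge(1-C\epsilon)(2-\epsilon)sJL-V .$$

As $L\to\infty$, we have $s\to0$, so the market becomes admissible, and $sJL\to\sqrt{JV/(2(1+\epsilon))}$. This proves (8).

*The lower bound in (7).* For any $d$ with $2\le d\le m$ and $v\ge d^3$, we construct a market with

$$\ln EW^*\ge\frac{K(d-1)}2\ln\frac v{d^3}+k\ln v-C_1Kd, \tag{16}$$

where $C_1\ge1$ is an absolute constant. The case $d=m$ gives (7).

Let $g_1,\dots,g_{d-1}$ be an orthonormal basis of the vectors that are supported on the first $d$ stocks and sum to zero. Choose $s\le\sigma$ with $s^{-2}$ an integer, and let $r[t]$ be uniform on $\{\pm sg_1,\dots,\pm sg_{d-1}\}$. A *unit* is a stretch of $s^{-2}$ periods, and has variance 1. The market consists of $K$ epochs of $2L$ units each, where $L=\lfloor v/2\rfloor$.

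Put $M=\lfloor\sqrt{L/d}\rfloor\ge\frac14\sqrt{v/d}$. Define a family $\mathcal B$ of competitors as follows. The $i$th portfolio is

$$b_i=\tfrac34e_{1+(i\bmod2)}+\frac{a_i}{4M},$$

where $a_i$ is any vector of nonnegative integers that is supported on the first $d$ stocks and has sum $M$. For $i\le k$, the $i$th transition occurs after $L+\tau_i$ units of epoch $i$, with $\tau_i\in\{0,\dots,L-1\}$. Then

$$|\mathcal B|\ge(M/d)^{K(d-1)}L^k .$$

Let $W_\beta$ be the wealth of $\beta\in\mathcal B$, so that $EW_\beta=1$. For $|y|,|y'|\le1/2$,

$$\sqrt{(1+y)(1+y')}\le1+\frac{y+y'}2-\frac{(y-y')^2}{12}.$$

Portfolios with indices of opposite parity are at squared distance at least $1/2$. Count only the first half of each epoch and the periods between corresponding transitions. By independence,

$$E\sqrt{W_\beta W_{\beta'}}\le\exp\Big(-\frac{s^2}{12d}\sum_t\|\beta[t]-\beta'[t]\|^2\Big)\le\exp\Big(-\sum_{i\le K}\frac{\|a_i-a_i'\|^2}{192}-\sum_{i\le k}\frac{|\tau_i-\tau_i'|}{24d}\Big).$$

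For fixed $\beta$, the sum of the right side over $\beta'$ is at most $C^{Kd}(1+48d)^k\le e^{CKd}$.

Now $\sum_\beta W_\beta\le\sqrt{W^*}\sum_\beta\sqrt{W_\beta}$. Taking expectations and applying the Cauchy–Schwarz inequality gives

$$|\mathcal B|^2\le EW^*\sum_{\beta,\beta'}E\sqrt{W_\beta W_{\beta'}}\le EW^*\,|\mathcal B|\,e^{CKd}.$$

This proves (16).

*The lower bound in (6).* First let $k=0$, and put $A=e^{8C_1}$. There are three cases.

- If $v\le1/24$, use the two-stock walk above with $n$ large and hold the better stock. Since $E|\sum_t\xi_t|\ge\sqrt{n/3}$, we get $\ln EW^*\ge\sqrt{v/6}-v\ge\sqrt{v/24}$.
- If $1/24<v<8A$, use the market for $v=1/24$.
- If $v\ge8A$, use (16) with $d=\min\{m,\lfloor(v/A)^{1/3}\rfloor\}$. Then $\ln(v/d^3)\ge8C_1$, so $\ln EW^*\ge\frac d8\ln(v/d^3)$.

In each case $\ln EW^*\ge c\rho_m(v)$.

For general $k$, concatenate independent markets of this kind with budgets $V_1,\dots,V_K$. For this fixed partition the values of $EW^*$ multiply. This proves the last statement of the theorem, and $V_i=v$ gives (6). ■

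**Proof of Theorem 3:** We hide each transition at a square-root cusp in the prices. Such a cusp has little variance but is expensive to miss.

Let $N=\lfloor n/k\rfloor$, $a=1/\ln n$ and $D=\lceil36k^2\ln^4n\rceil$. Form $k$ epochs of $N$ periods, and set $r[t]=0$ afterwards. In epoch $i$, choose $\tau_i$ among the $\lfloor N/D\rfloor$ periods whose position in the epoch is a multiple of $D$. For $t$ in that epoch, let

$$r[t]=\pm\frac a{\sqrt{1+|t-\tau_i|}}\,(e_1-e_2),$$

with sign $(-1)^{i-1}$ for $t<\tau_i$ and $(-1)^i$ for $t\ge\tau_i$. Then $V\le4ka^2(1+\ln n)\le8k/\ln n$. A competitor with transitions at $\tau=(\tau_1,\dots,\tau_k)$ holds the best stock in every period.

For a schedule $j=(j_1,\dots,j_n)$, let $A_\tau(j)\le1$ be its wealth in market $\tau$ divided by the wealth of that competitor. Suppose $\tau\ne\tau'$. In some epoch the two transitions are $D'\ge D$ apart. In the $D'$ periods between them, the two markets have different best stocks, and both move by at least $y=a/\sqrt{D'+1}$. In each of these periods the schedule loses a factor of at least $1+y\ge e^{y/2}$ in one of the two markets. Hence

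$$A_\tau(j)A_{\tau'}(j)\le\exp\Big(-\frac{aD'}{2\sqrt{D'+1}}\Big)\le e^{-a\sqrt D/3}\le n^{-2k}.$$

So $A_\tau(j)>n^{-k}$ for at most one $\tau$, and $\sum_\tau A_\tau(j)\le2$. Averaging over $j$ with weights $q$, we find a market $\tau$ in which the algorithm earns at most a fraction $2\lfloor N/D\rfloor^{-k}$ of the competitor's wealth. Its regret there is at least $k\ln n-C_k\ln\ln n$. ■

## 4. CONCLUSION

In markets with bounded moves, the minimax cost of competing with $k$ transitions is of order $(k+1)\rho_m(V/(k+1))$ when the number of trading periods is unrestricted. A single algorithm attains this order up to an additive constant. It restarts according to accumulated variance and crosses transitions with a gradient-based bridge. No price-blind mixture can do the same for $k\ge1$.

We have not found the leading constant in the cube-root range. We also make no claim about running time, since the funds of Lemma 2 require integrating log-concave densities.
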